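\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\that}{\hat\theta}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\title{\bf\Large Near-Minimax Total Variation Tensor-on-scalar Regression under Any Known Gaussian Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation regularized tensor-on-scalar regression (TVTR), due to Liu, Yan, Merikangas and Shou, ignores correlation in the outcomes. Its authors asked how to estimate the mean efficiently in the presence of random effects. We answer this for Gaussian errors with an arbitrary known covariance, every full-rank design and every smoothing graph. The benchmark is the minimax risk over a total variation ball of given radius. Let $d$ be the number of coefficients. For quadratic loss, we determine this risk up to a factor $O(\log d)$ by a covering number formula. The TVTR penalty attains it up to the same factor once the squared error is replaced by a suitable seminorm of the residual. For any other squared seminorm loss, the factor is $O(\log^2d)$. The Gaussian likelihood is not a suitable replacement: with optimal tuning, its worst-case ratio to the minimax risk is $d^{2/3}$, up to a logarithmic factor. For quadratic loss we give a polynomial-time estimator with ratio at most $d^{1/2}$, up to a logarithmic factor. Under a hardness conjecture for negatively spiked sparse PCA, no polynomial-time estimator improves the exponent $1/2$, even for the mean of a sample of curves, 2D images or 3D images.
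\end{abstract}

\section{Introduction}

Activity curves from wearable devices and brain images from MRI have strongly dependent errors. Neighboring minutes or voxels move together, and repeated recordings of one person share that person's deviation from the population mean. Liu, Yan, Merikangas and Shou \cite{liu} proposed TVTR for such data. It combines a sum of squared residuals with a total variation (TV) penalty on the fitted tensors, taken over a graph chosen by the user. Their theory assumes independent Gaussian errors. They close by asking how the mean can be estimated more efficiently when correlation and subject-level random effects are taken into account.

The natural proposal is to keep the penalty and use the Gaussian likelihood, that is, generalized least squares (GLS). To judge it we must answer three questions. What is the smallest achievable risk under a given covariance? Can the TV penalty attain it? Can it be attained in polynomial time? The difficulty is that three unrelated geometries are involved: those of the penalty, the noise and the loss.

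Earlier work mostly treats cases where these geometries are aligned. One line of research studies TV denoising in white noise \cite{hr,swt,tzhang}. In white noise with Euclidean loss, local entropy determines the minimax risk over any bounded convex set \cite{neykov}. A second line allows correlation, or an inverse problem, that wavelets nearly diagonalize \cite{js,wvd,dm}. A third line allows any covariance but restricts the target or the parameter set. Donoho \cite{donoho} treats a single linear functional. Juditsky and Nemirovski \cite{jn18,jn20} prove near-optimality of linear and polyhedral estimates over sets described by quadratic constraints, and for losses that are maxima of few linear functionals. To our knowledge, the minimax quadratic risk over a TV ball under a general covariance was not known up to logarithmic factors, even on a chain.

We address the three questions for Gaussian errors with known covariance and a TV ball of given radius. Our main result, Theorem~\ref{th:main}, gives a formula for the minimax risk that is correct up to a logarithmic factor. It also shows that the penalty of \cite{liu} is always adequate to that accuracy, and only the data-fit term has to change. The proof applies to every symmetric convex parameter set with nonempty interior. Table~\ref{tab} shows how much depends on the data fit.

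\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Data fit & Upper bound & Lower bound\\
\midrule
Squared error (TVTR), best tuning & & $cd$\\
Likelihood (GLS), best tuning & $C(d^2\log 2d)^{1/3}$ & $cd^{2/3}$\\
Algorithm~\ref{alg}, polynomial time & $C(d\log eJ)^{1/2}$ & $d^{1/2-\tau}$, under Conjecture~\ref{conj}\\
Seminorm of Theorem~\ref{th:main} & $C\log 2d$ & \\
\bottomrule
\end{tabular}
\caption{Maximum risk divided by minimax risk, for quadratic loss and the worst covariance and radius. Here $d$ is the number of coefficients, $J$ is the number of terms in the penalty, and $\tau>0$ is arbitrary. Upper bounds hold for every design and graph. Lower bounds are for the one-sample problem on a chain or grid. The conditional one applies to all polynomial-time estimators.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Measuring a residual by a maximum of linear contrasts goes back to Nemirovski \cite{nem} and underlies \cite{dm,jn20}. Expressing a Gaussian supremum through couplings is an idea of Fernique, used recently in \cite{jliu,vh}. Bounding a conditional mean by an entropy is standard; see \cite{rz}. Our main new step is a repeated quantization argument (Lemma~\ref{lem:key}) that connects these tools to Fano's inequality. The algorithm combines Lewis weights \cite{cp} with the linear estimates of \cite{donoho,jn18}. Polynomial suboptimality of least squares and of the lasso is known in other settings \cite{lzhang,chatterjee,pm}. Our reduction conditions on one coordinate of a spiked sample, as do the reductions to sparse regression in \cite{bpp,kkmr,bdt}.

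Section~\ref{sec:prep} fixes notation. Section~\ref{sec:model} presents the model and the algorithm. Section~\ref{sec:theory} contains the minimax theorem and the lower bounds, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{Preparations}\label{sec:prep}

\subsection{Notations and Operations}

We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The pseudo-inverse of $A$ is $A^\dagger$, and $\preceq$ is the positive semidefinite order. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

We use one fact from convex analysis \cite[Corollary 16.4.1]{rock}. If $\mathcal A,\mathcal B$ are convex subsets of a Euclidean space, $0\in\mathcal A$, and $0$ is interior to $\mathcal B$, then for every $u$,
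\begin{equation}\label{eq:infconv}
\sup_{x\in\mathcal A\cap\mathcal B}u^Tx=\min_f\Big\{\sup_{x\in\mathcal A}f^Tx+\sup_{x\in\mathcal B}(u-f)^Tx\Big\}.
\end{equation}

\subsection{TV de-noising}

The $M$ entries of a tensor are the vertices of a smoothing graph with $m\ge1$ edges and incidence matrix $D\in\bR^{M\times m}$. TV denoising of $y\in\bR^M$ minimizes
\[
\tfrac12\|y-\theta\|_2^2+\lambda\|D^T\theta\|_1 .
\]
We call the first term the \emph{data fit} and the second the \emph{penalty}.

\section{Model and Inference}\label{sec:model}

\subsection{Regression Model}

Stack $n$ vectorized outcome tensors as the rows of $Y\in\bR^{n\times M}$. The model is
\begin{equation}\label{eq:model}
Y=X\Gamma^*+\mathcal E,\qquad \mathrm{vec}(\mathcal E)\sim\cN(0,\Omega),
\end{equation}
where $X\in\bR^{n\times p}$ has rank $p$ and $\Omega$ is known and positive definite. Rows may be dependent. Thus \eqref{eq:model} covers several tensors per subject, with tensor-valued random effects of any spatial covariance.

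Put $d=pM$, $\theta=\mathrm{vec}(\Gamma)\in\bR^d$ and $X_v=I_M\otimes X$. The unpenalized GLS estimate $Z$ is sufficient, and
\[
Z=\theta^*+\epsilon,\qquad \epsilon\sim\cN(0,\Sigma),\qquad \Sigma=(X_v^T\Omega^{-1}X_v)^{-1}.
\]
Let $|h|_\Sigma=(h^T\Sigma^{-1}h)^{1/2}$. The penalty of \cite{liu} can be written
\[
\TV(\theta)=\|X\Gamma D\|_1=\sum_{j=1}^J|a_j^T\theta|,
\]
with $J\le nm$ nonzero vectors $a_j$. For a given radius $V>0$, define
\[
K=\{\theta:\TV(\theta)\le V\},\qquad \|h\|_K=\TV(h)/V,\qquad \|g\|_K^*=\sup_{h\in K}g^Th .
\]

Errors are measured by a nonzero seminorm $\|\cdot\|$ on $\bR^d$. The loss is \emph{quadratic} if $\|h\|=\|Bh\|_2$ for some matrix $B$. Examples are the Frobenius errors of the fitted means, of all coefficients, or of one coefficient map. The minimax risk is
\[
R=R(\Sigma,V)=\inf_{\that}\sup_{\theta^*\in K}\E\|\that-\theta^*\|^2 .
\]
It is nondecreasing in $V$. It is also nondecreasing in $\Sigma$, because noise can be added to the data. Finally, $R(t^2\Sigma,tV)=t^2R(\Sigma,V)$.

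We study estimators whose data fit is a seminorm $\rho$ of the residual:
\begin{equation}\label{eq:P}
\that\in\arg\min_\theta\ \rho(Z-\theta)+b\|\theta\|_K .\tag{P}
\end{equation}
A minimizer exists, since \eqref{eq:P} asks for the nearest point of a subspace in a finite-dimensional seminormed space. The next lemma reduces the design of an estimator to one inequality.

\begin{lemma}\label{lem:cert}
Suppose that
\begin{equation}\label{eq:cert}
\|h\|\le\rho(h)+b\|h\|_K\qquad\text{for all }h\in\bR^d .
\end{equation}
Then every solution of \eqref{eq:P} satisfies $\|\that-\theta^*\|\le2\rho(\epsilon)+2b\|\theta^*\|_K$.
\end{lemma}

\subsection{Algorithm}

We first construct a computable data fit for quadratic loss. It starts from the best linear estimate over an ellipsoid inside $K$. It then adds $J$ contrasts that control the bias of this estimate on the rest of $K$.

The ellipsoid comes from the $\ell_1$ Lewis weights. These are the positive numbers that solve $w_j^2=a_j^T(\sum_ia_ia_i^T/w_i)^\dagger a_j$. They exist, their sum is the dimension of the span of the $a_j$, and they can be approximated within a factor $2$ in polynomial time \cite{cp}. Such approximate weights, with $\Lambda=\sum_ja_ja_j^T/w_j$, satisfy
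\begin{equation}\label{eq:lewis}
\sum_jw_j\le2d,\qquad a_j^T\Lambda^\dagger a_j\le8w_j^2 .
\end{equation}

\begin{algorithm}[h]
\caption{TV regression with correlated outcomes}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: $Z$, $\Sigma$, $V$, the loss matrix $B$, and $a_1,\dots,a_J$.
\STATE Compute weights satisfying \eqref{eq:lewis}, and the matrix $\Lambda$.
\STATE Over matrices $W$, with $T=W\Lambda^{1/2}$ and $H=B-T$, minimize
$\tr(H\Sigma H^T)+\frac{V^2}{2d}\|W\|_{\rm op}^2$. Call the value $r_0^2$.
\STATE For each $j$, put $t_j=T\Lambda^\dagger a_j/w_j$ and $u_j=t_j/\|t_j\|_2$, with $u_j=0$ if $t_j=0$.
\STATE For each $j$, let $f_j$ minimize $(f^T\Sigma f)^{1/2}+\|B^Tu_j-f\|_K^*$. Call the value $r_j$.
\STATE Put $r=\max_{0\le j\le J}r_j$, $\ \ell=\sqrt{\log eJ}$, and $\rho_0(h)=\ell\|Hh\|_2+\max_j|f_j^Th|$.
\STATE {\bf Output}: a minimizer $\that$ of $\rho_0(Z-\theta)+\ell r\|\theta\|_K$.
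\end{algorithmic}
\end{algorithm}

Line 3 is a semidefinite program. Lines 5 and 7 are second-order cone programs, because $\|g\|_K^*=V\min\{\|s\|_\infty:\sum_js_ja_j=g\}$. All have polynomial size. Solving each within a factor $2$ of its optimal value changes only the constants below, so the algorithm runs in polynomial time.

\begin{theorem}\label{th:alg}
Under model \eqref{eq:model}, for every graph, radius and quadratic loss, Algorithm~\ref{alg} satisfies
\[
\sup_{\theta^*\in K}\E\|\that-\theta^*\|^2\le C\sqrt{d\log eJ}\;R .
\]
\end{theorem}

\section{Theoretical Results}\label{sec:theory}

\subsection{The Minimax Risk}

One quantity combines the three geometries. We intersect the TV ball with an ellipsoid defined by the noise, and cover the intersection in the seminorm of the loss.

\begin{definition}[Entropy modulus]
For an integer $i\ge1$, let $K_i=\{h\in K:|h|_\Sigma^2\le i\}$. Let $\psi_i$ be the infimum of all $\delta$ such that $K_i$ can be covered by at most $e^i$ closed $\|\cdot\|$-balls of radius $\delta$. The entropy modulus is $\psi=\sup_{i\ge1}\psi_i$.
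\end{definition}

Put $L=\sqrt{\log2d}$ if the loss is quadratic, and $L=\log2d$ otherwise.

\begin{theorem}[Minimax risk under any covariance]\label{th:main}
Under model \eqref{eq:model}, for every graph, radius and seminorm loss,
\[
\psi^2/192\le R\le CL^2\psi^2 .
\]
Moreover, there are a seminorm $\rho$ and a number $b\ge0$, not depending on the data, such that the estimator \eqref{eq:P} satisfies
\[
\E\|\that-\theta^*\|^2\le CL^2\psi^2\big(1+\TV(\theta^*)/V\big)^2\qquad\text{for all }\theta^*\in\bR^d .
\]
In particular, for quadratic loss its maximum risk over $K$ is at most $C\log(2d)\,R$.
\end{theorem}

The lower bound is Fano's inequality, and the content of the theorem is that this bound is always nearly attained. By duality, the only obstacle to a good pair $(\rho,b)$ is a conditional expectation of the noise that has small total variation and large loss. The following lemma rules this out.

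\begin{lemma}\label{lem:key}
Let $\xi$ be a random vector with $\E\exp(f^T\xi)\le\exp(f^T\Sigma f/2)$ for all $f$. Then for $q\in\{1,2\}$,
\[
(\E\|\xi\|^q)^{1/q}\le CL\psi\,\big\{1+(\E\|\xi\|_K^q)^{1/q}\big\}.
\]
\end{lemma}

\begin{remark}
The proofs of Theorem~\ref{th:main} and Lemma~\ref{lem:key} use only that $\|\cdot\|_K$ is a seminorm. They hold for every closed symmetric convex set $K$ with nonempty interior. Characterizations with no logarithmic loss were known for a single linear functional \cite{donoho} and for white noise with Euclidean loss \cite{neykov}. Theorem~\ref{th:main} covers every pair of covariance and loss.
\end{remark}

It is enough to know $\Sigma$ up to a constant factor.

\begin{corollary}\label{cor}
Suppose that the estimator of Theorem~\ref{th:alg} or Theorem~\ref{th:main} is designed for a matrix $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq\kappa\Sigma$, and is applied to $Z$. Then the bound on its ratio to $R(\Sigma,V)$ grows by at most the factor $\kappa$.
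\end{corollary}

\begin{remark}
Suppose that the rows of $\mathcal E$ are i.i.d.\ with unknown covariance. Then $Z$ is the ordinary least squares estimate and is independent of the residual covariance matrix. If $n-p\ge CM$, twice that matrix gives $\kappa=3$ with probability at least $1-2e^{-M}$, by the usual Wishart bound. The guarantee for Algorithm~\ref{alg} then holds conditionally on this event.
\end{remark}

\subsection{Least Squares Fits}

The penalized likelihood estimator in model \eqref{eq:model} is
\[
\that^{\rm GLS}_\lambda=\arg\min_\theta\ \tfrac12|Z-\theta|_\Sigma^2+\lambda\|\theta\|_K .
\]
Let $\that^{\rm TVTR}_\lambda$ be the estimator of \cite{liu}, which minimizes $\frac12\|Y-X\Gamma\|_F^2+\lambda\|X\Gamma D\|_1$.

Our lower bounds concern the \emph{one-sample problem}. Here $X$ is a column of ones, the rows of $Y$ are independent $\cN(\theta^*,n\Sigma)$, and the loss is Euclidean. Thus $d=M$ and $Z$ is the sample mean.

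\begin{theorem}\label{th:gls}
\begin{enumerate}
\item[(a)] Under model \eqref{eq:model}, for every graph, radius and seminorm loss, the choice $\lambda=(dL)^{2/3}$ gives
\[
\sup_{\theta^*\in K}\E\|\that^{\rm GLS}_\lambda-\theta^*\|^2\le C(dL)^{2/3}R .
\]
\item[(b)] Consider the one-sample problem on a graph with all degrees between $1$ and $\Delta$, where $M\ge M_0(\Delta)$. There are $\Sigma$, $V$ and $\theta^*\in K$ such that
\[
\E\inf_{\lambda\ge0}\|\that^{\rm GLS}_\lambda-\theta^*\|_2^2\ge c_\Delta M^{2/3}R .
\]
\item[(c)] In the setting of (b), there are $\Sigma$, $V$ and $\theta^*\in K$ such that
\[
\E\inf_{\lambda\ge0}\|\that^{\rm TVTR}_\lambda-\theta^*\|_2^2\ge c_\Delta MR .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The infimum is inside the expectation, so cross-validation cannot repair either estimator. In (b), one group of random effects is removed only by a large $\lambda$. That same $\lambda$ erases a signal that a single unpenalized contrast would estimate well.
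\end{remark}

\subsection{The Computational Limit}

The seminorm in Theorem~\ref{th:main} comes from a convex problem of exponential size. We now show that the gap between Theorems~\ref{th:alg} and \ref{th:main} cannot be closed in polynomial time, under the following assumption.

\begin{conjecture}[Negatively spiked sparse PCA]\label{conj}
Fix $\delta\in(0,1)$. Let $v$ be uniform among the vectors of $\bR^{k^2}$ with $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Given $\lfloor k^{2-\delta}\rfloor$ independent samples, no randomized polynomial-time test distinguishes $\cN(0,I)$ from $\cN(0,I-(1-1/k)vv^T)$, with $v$ unknown, with both error probabilities tending to zero as $k\to\infty$.
\end{conjecture}

This is the conjectured $k^2$ sample barrier for sparse PCA, in the case of a strong negative spike. Assumptions of this form are used in \cite{kkmr,bdt}, where they are supported by low-degree lower bounds. For weak negative spikes, the barrier follows from a bipartite planted clique conjecture \cite{bb}. As usual, the reduction is stated with exact real arithmetic and Gaussian sampling.

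\begin{theorem}\label{th:hard}
Assume Conjecture~\ref{conj}, and fix $\tau\in(0,1/2)$ and $n\ge1$. Consider the one-sample problem on chains, on square grids, or on cubic grids. No randomized polynomial-time estimator with input $(Y,\Sigma,V)$ satisfies
\[
\sup_{\theta^*\in K}\E\|\that-\theta^*\|_2^2\le M^{1/2-\tau}R(\Sigma,V)
\]
for all large $M$ and all $\Sigma$ and $V$. This remains true when $\Sigma$ is restricted to the form $\sigma^2P+M^{-4}I$, with $\sigma\le1$ and $P$ an orthogonal projection.
\end{theorem}

\begin{remark}
These covariances describe an isotropic random effect on a known subspace, plus white measurement error. The subspace hides one direction of unusually small total variation. A statistician who is told this direction can write down a good data fit at once. The hard step is finding the direction from $\Sigma$ and the data.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

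For Gaussian outcomes with known covariance, the penalty of \cite{liu} attains the minimax quadratic risk up to a factor $O(\log d)$, provided that the data fit is chosen with the covariance, the graph and the loss all in view. The likelihood uses only the covariance, and it can lose $d^{2/3}$. A polynomial-time data fit lowers the exponent to $1/2$, which is best possible under Conjecture~\ref{conj}.

Our lower bounds are worst-case statements, and they do not say that GLS performs poorly for a typical imaging covariance. It would be useful to know which families of covariances admit a computable data fit with only a logarithmic loss. We have also left open adaptation to the radius, and to an unknown covariance when there are fewer subjects than voxels.

\appendix

\section{Proofs in Section~\ref{sec:model}}

Let $\omega=\max\{\|h\|:h\in K,\ |h|_\Sigma\le1\}$. By homogeneity,
\begin{equation}\label{eq:omega}
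\|h\|\le\omega\max\{\|h\|_K,|h|_\Sigma\}\qquad\text{for all }h .
\end{equation}
If $h$ attains $\omega$, every test between $\theta^*=h$ and $\theta^*=-h$ has average error at least $P(\cN(0,1)>1)>1/7$. Hence $\omega^2\le7R$.

\subsection{Proof of Lemma~\ref{lem:cert}}

By \eqref{eq:cert} and the triangle inequality,
\[
\|\that-\theta^*\|\le\{\rho(Z-\that)+b\|\that\|_K\}+\{\rho(Z-\theta^*)+b\|\theta^*\|_K\}.
\]
The first bracket is at most the second, since $\that$ is a minimizer. \qed

\subsection{Proof of Theorem~\ref{th:alg}}

\emph{Step 1: $r^2\le CR$.} For $j\ge1$, \eqref{eq:infconv} gives
\[
r_j=\max\{u_j^TBh:h\in K,\ |h|_\Sigma\le1\}\le\omega\le\sqrt{7R}.
\]
To bound $r_0$, let $\mathcal S=\{S\succeq0:2d\tr(S\Lambda)\le V^2\}$ and
\[
F(H,S)=\tr(H\Sigma H^T)+\tr\{(B-H)S(B-H)^T\}.
\]
The supremum of $\tr(TST^T)$ over $\mathcal S$ is infinite unless $T$ has the form $W\Lambda^{1/2}$. In that case it equals the least value of $V^2\|W\|_{\rm op}^2/(2d)$ among such $W$. Therefore $r_0^2=\min_H\sup_{S\in\mathcal S}F(H,S)$.

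Now $F(H,S)$ is the average risk of $HZ$, as an estimate of $B\theta$, under the prior $\theta\sim\cN(0,S)$. It is minimized by the posterior mean, and the minimum is the Bayes risk $F_S$. Since $F_S\le F(B,S)=\tr(B\Sigma B^T)$, the minimizer lies in the compact convex set $\{H:\tr(H\Sigma H^T)\le\tr(B\Sigma B^T)\}$. The function $F$ is convex in $H$ and affine in $S$. Sion's minimax theorem on that compact set gives $r_0^2\le\sup_{S\in\mathcal S}F_S$.

Fix $S\in\mathcal S$ with $F_S>0$. By Cauchy--Schwarz and \eqref{eq:lewis}, $\TV(\theta)^2\le2d\,\theta^T\Lambda\theta$. So $\E\|\theta\|_K^2\le1$ and $P(\theta\notin5K)\le1/25$. Since $R(\Sigma,5V)\le25R$, some estimator $\tilde\theta$ has risk at most $26R$ on $5K$. Markov's inequality gives
\[
P(\|\tilde\theta-\theta\|^2>650R)\le2/25 .
\]
On the other hand, $\zeta=B(\theta-\E[\theta\mid Z])$ is a centered Gaussian vector independent of $Z$. It has $\E\|\zeta\|_2^2=F_S$ and $\E\|\zeta\|_2^4\le3F_S^2$. The Anderson and Paley--Zygmund inequalities give
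\[
P(\|\tilde\theta-\theta\|^2>F_S/2)\ge P(\|\zeta\|_2^2>F_S/2)\ge1/12>2/25 .
\]
Hence $F_S\le1300R$, and so $r^2\le1300R$.

\emph{Step 2: inequality \eqref{eq:cert}.} Since $T=T\Lambda^\dagger\Lambda$, we have $Th=\sum_j(a_j^Th)t_j$ for every $h$. By \eqref{eq:lewis},
\[
\|t_j\|_2^2\le\|W\|_{\rm op}^2\,a_j^T\Lambda^\dagger a_j/w_j^2\le16dr^2/V^2 .
\]
It follows that
\[
\|Th\|_2^2=\sum_j(a_j^Th)\,\|t_j\|_2\,u_j^TTh\le4\sqrt d\;r\|h\|_K\max_j|u_j^TTh| .
\]
Put $s(h)=\rho_0(h)+\ell r\|h\|_K$. Then $r\|h\|_K\le s(h)/\ell$ and $\|Hh\|_2\le s(h)/\ell$. Also, as $\ell\ge1$,
\[
|u_j^TTh|\le|u_j^TBh|+\|Hh\|_2\le|f_j^Th|+r\|h\|_K+\|Hh\|_2\le s(h).
\]
Therefore
\[
\|Bh\|_2\le\|Hh\|_2+\|Th\|_2\le3d^{1/4}\ell^{-1/2}s(h).
\]
So \eqref{eq:cert} holds for the pair $(\rho_0,\ell r)$ multiplied by $3d^{1/4}\ell^{-1/2}$. This common factor does not change the minimizers in \eqref{eq:P}.

\emph{Step 3: the risk.} We have $\E\|H\epsilon\|_2^2\le r^2$. Each $f_j^T\epsilon$ is centered Gaussian with variance at most $r^2$, so $\E\max_j(f_j^T\epsilon)^2\le C\ell^2r^2$. Thus $\E\rho_0(\epsilon)^2\le C\ell^2r^2$. By Lemma~\ref{lem:cert}, the risk on $K$ is at most $C\sqrt d\,\ell r^2\le C\sqrt d\,\ell R$. \qed

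\section{Proofs in Section~\ref{sec:theory}}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}

Fix $i$ and $0<\delta<\psi_i$. Take a maximal subset of $K_i$ whose pairwise distances exceed $\delta$. It is a $\delta$-cover, so its size $N$ exceeds $e^i$, and in particular $N\ge3$. Divide these points by $4$. They remain in $K$, and each of the resulting laws of $Z$ has Kullback--Leibler divergence at most $i/32$ from $\cN(0,\Sigma)$. By Fano's inequality, every test among them has average error at least
\[
1-\frac{i/32+\log2}{\log N}\ge1-\frac1{32}-\frac{\log2}{\log3}>\frac13 .
\]
So $R\ge(\delta/8)^2/3$, which proves $\psi^2\le192R$. \qed

In particular $\psi$ is finite. A cover of $K_1$ by two balls puts two of the points $-h,0,h$ in one ball, for any $h\in K_1$. Hence
\begin{equation}\label{eq:omegapsi}
0<\omega\le2\psi .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

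Let $A$ be an event of positive probability and $\mu=\E[\xi\mid A]$. Jensen's inequality gives $P(A)e^{f^T\mu}\le e^{f^T\Sigma f/2}$. Taking $f=\Sigma^{-1}\mu$ gives $|\mu|_\Sigma^2\le2\log(1/P(A))$. So for every discrete random variable $U$ with Shannon entropy $\mathrm{Ent}(U)$,
\begin{equation}\label{eq:ent}
\E\big|\E[\xi\mid U]\big|_\Sigma^2\le2\,\mathrm{Ent}(U).
\end{equation}
The hypothesis also implies $\E\xi\xi^T\preceq\Sigma$, and hence $\E|\xi|_\Sigma^2\le d$.

\emph{Step 1: repeated quantization.} For each $i\ge1$, fix an ordered cover of $4K_i$ by at most $e^i$ balls of radius $5\psi$. Let $\alpha=\max\{1,\lceil\|\xi\|_K\rceil\}$ and $U_0=\xi_0=\xi$. Suppose that $\xi_t=\E[\xi\mid U_t]$ has been defined and that $\alpha$ is a function of $U_t$. By convexity, $\|\xi_t\|_K\le\alpha$. Put
\[
i_t=\max\{1,\lceil|\xi_t|_\Sigma^2/16\rceil\}.
\]
Then $\xi_t/\alpha\in4K_{i_t}$. Let $b_t$ be the index of the first ball in the $i_t$-th cover that contains $\xi_t/\alpha$. Define
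\[
U_{t+1}=(\alpha,i_t,b_t),\qquad \xi_{t+1}=\E[\xi\mid U_{t+1}].
\]
The variable $U_{t+1}$ is a function of $U_t$, so $\xi_{t+1}=\E[\xi_t\mid U_{t+1}]$. Balls are convex, so $\xi_{t+1}/\alpha$ lies in the same ball as $\xi_t/\alpha$. Thus
\begin{equation}\label{eq:incr}
\|\xi_t-\xi_{t+1}\|\le10\psi\alpha .
\end{equation}

\emph{Step 2: each round contracts $|\cdot|_\Sigma$.} Give a possible value $(\alpha,i,b)$ of $U_{t+1}$ the weight $e^{-\alpha-2i}$. There are at most $e^i$ choices of $b$, so the weights sum to less than one. By Gibbs' inequality, $\mathrm{Ent}(U_{t+1})\le\E\alpha+2\E i_t$. Write $Q_t=\E|\xi_t|_\Sigma^2$. Then \eqref{eq:ent} gives
\[
Q_{t+1}\le2\E\alpha+4(1+Q_t/16)\le6\E\alpha+Q_t/4 .
\]
Since $Q_0\le d$, after $t_0=\lceil\log2d\rceil$ rounds we have $Q_{t_0}\le9\E\alpha$. By \eqref{eq:omega} and \eqref{eq:omegapsi}, $\|\xi_{t_0}\|\le2\psi(\alpha+|\xi_{t_0}|_\Sigma)$. Hence
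\[
(\E\|\xi_{t_0}\|^q)^{1/q}\le8\psi(\E\alpha^q)^{1/q}.
\]

\emph{Step 3: summing the increments.} By \eqref{eq:incr}, $\|\xi-\xi_{t_0}\|\le10t_0\psi\alpha$. For quadratic loss this can be improved. The increment $\xi_t-\xi_{t+1}$ has mean zero given $U_{t+1}$, while $\alpha$ and all later increments are functions of $U_{t+1}$. So the increments are orthogonal given $\alpha$, and
\[
\E\big[\|\xi-\xi_{t_0}\|^2\mid\alpha\big]\le100\,t_0\psi^2\alpha^2 .
\]
In both cases $(\E\|\xi-\xi_{t_0}\|^q)^{1/q}\le CL\psi(\E\alpha^q)^{1/q}$. The lemma follows from $\alpha\le1+\|\xi\|_K$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}

Choose finitely many vectors $u_1,\dots,u_N$ with
\[
\|h\|\le\max_lu_l^Th\le2\|h\|\qquad\text{for all }h .
\]
Twice a $1/2$-net of the dual unit ball has this property. Define two convex subsets of $(\bR^d)^N$:
\[
\mathcal A=\big\{(\E[\pi_l(\epsilon)\epsilon])_{l\le N}\big\},\qquad
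\mathcal B=\Big\{(x_l)_{l\le N}:\sum_l\|x_l\|_K\le1\Big\}.
\]
Here $\pi$ ranges over the measurable maps from $\bR^d$ to probability vectors of length $N$. The support function of $\mathcal A$ at $(f_l)$ is $\E\max_lf_l^T\epsilon$. That of $\mathcal B$ at $(g_l)$ is $\max_l\|g_l\|_K^*$. A constant $\pi$ shows that $0\in\mathcal A$, and $0$ is interior to $\mathcal B$. By \eqref{eq:infconv}, there are $f_1,\dots,f_N$ with
\begin{equation}\label{eq:dual}
\E\max_lf_l^T\epsilon+\max_l\|u_l-f_l\|_K^*=\sup_{x\in\mathcal A\cap\mathcal B}\sum_lu_l^Tx_l .
\end{equation}

Take $x\in\mathcal A\cap\mathcal B$, generated by $\pi$. Draw a label $U$ with $P(U=l\mid\epsilon)=\pi_l(\epsilon)$, and let $\xi=\E[\epsilon\mid U]$. On the event $U=l$ we have $\xi=x_l/P(U=l)$. So $\E\|\xi\|_K=\sum_l\|x_l\|_K\le1$. By Jensen's inequality, $\xi$ satisfies the hypothesis of Lemma~\ref{lem:key}. Therefore
\[
\sum_lu_l^Tx_l=\E\,u_U^T\xi\le2\E\|\xi\|\le CL\psi ,
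\]
and both sides of \eqref{eq:dual} are at most $CL\psi$.

Define
\[
\rho(h)=\tfrac12\max_{l,l'}(f_l-f_{l'})^Th,\qquad b=\max_l\|u_l-f_l\|_K^* .
\]
Then $\rho$ is a seminorm. For every $h$ we have $\|h\|\le\max_lf_l^Th+b\|h\|_K$. Averaging this over $h$ and $-h$ gives \eqref{eq:cert}. By symmetry of $\epsilon$, $\E\rho(\epsilon)=\E\max_lf_l^T\epsilon$. Hence $\E\rho(\epsilon)+b\le CL\psi$.

Finally, $\rho(\epsilon)$ is the maximum of the absolute values of finitely many centered Gaussian variables. By the Gaussian Poincar\'e inequality, its variance is at most the largest of their variances, which is at most $\frac\pi2(\E\rho(\epsilon))^2$. So $\E\rho(\epsilon)^2\le CL^2\psi^2$, and Lemma~\ref{lem:cert} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

Inequality \eqref{eq:cert} does not involve the noise. By Jensen's inequality, $\E\rho(\epsilon)^2$ is no larger under $\Sigma$ than under $\Sigma'$. So the risk bounds hold with $R(\Sigma',V)$ in place of $R$. Moreover,
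\[
R(\Sigma',V)\le R(\kappa\Sigma,\sqrt\kappa\,V)=\kappa R(\Sigma,V).
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:gls}(a)}

Let $\that=\that^{\rm GLS}_\lambda$ and $h=\that-\theta^*$, with $\theta^*\in K$. Comparing the objective at $\that$ and at $\theta^*$ gives
\begin{equation}\label{eq:hK}
\|h\|_K\le2+|\epsilon|_\Sigma^2/(2\lambda),
\end{equation}
where $|\epsilon|_\Sigma^2$ has the $\chi^2_d$ law.

\emph{Fluctuation.} The map $Z\mapsto\that$ is a proximal map, so it is $1$-Lipschitz for $|\cdot|_\Sigma$. Thus $f^Th$ is a $(f^T\Sigma f)^{1/2}$-Lipschitz function of the standard Gaussian vector $\Sigma^{-1/2}\epsilon$. By Gaussian concentration, $\xi=h-\E h$ satisfies the hypothesis of Lemma~\ref{lem:key}. With \eqref{eq:hK}, this gives
\[
(\E\|h-\E h\|^2)^{1/2}\le CL\psi(1+d/\lambda).
\]

\emph{Bias.} Let $e(y)=\min_x\{\frac12|y-x|_\Sigma^2+\lambda\|x\|_K\}$ and $F(\theta)=\E e(\theta+\epsilon)$. Take gradients in the inner product of $|\cdot|_\Sigma$. Then $\nabla e(Z)=Z-\that$, so $\nabla F(\theta^*)=-\E h$. The function $F$ is convex and even, so it is minimized at $0$. Its gradient is $1$-Lipschitz. Also $e(\theta^*+\epsilon)\le e(\epsilon)+\lambda\|\theta^*\|_K$. Therefore
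\[
\tfrac12|\E h|_\Sigma^2\le F(\theta^*)-F(0)\le\lambda .
\]
By \eqref{eq:omega}, \eqref{eq:omegapsi} and \eqref{eq:hK}, $\|\E h\|\le C\psi(\sqrt\lambda+1+d/\lambda)$.

For $\lambda=(dL)^{2/3}$, both terms are at most $C(dL)^{1/3}\psi$, because $L^2\le Cd$. Now use $\psi^2\le192R$. \qed

\subsection{Random effects on an independent set}

The remaining proofs concern the one-sample problem on a graph with degrees between $1$ and $\Delta$. Constants may now depend on $\Delta$. We absorb the factor $n$ into $V$, so that $\TV(\theta)=\|D^T\theta\|_1$. Put $\eta=M^{-2}$.

The graph has an independent set $\mathcal I$ with at least $M/(\Delta+1)$ vertices. Every $x$ satisfies $\TV(x)\le\Delta\|x\|_1$. If $x$ is supported on $\mathcal I$, then also $\|x\|_1\le\TV(x)$.

\begin{lemma}\label{lem:sub}
Let $P$ be the orthogonal projection onto a subspace $F$ of vectors supported on $\mathcal I$. Suppose that $\Sigma$ acts as $\eta^2I$ on $F^\perp$. Suppose also that, for some vector $u$ and some $\kappa\le1$,
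\[
\|x\|_2\le|u^Tx|+\kappa\|x\|_1\qquad\text{for all }x\in F.
\]
Then $R\le C(u^TP\Sigma Pu+\kappa^2V^2+M^{-2})$.
\end{lemma}

\begin{proof}
For every $h$, we have $\|Ph\|_1\le\TV(Ph)\le\TV(h)+\Delta\sqrt M\|h-Ph\|_2$. So \eqref{eq:cert} holds with $b=\kappa V$ and
\[
\rho(h)=|u^TPh|+(1+\Delta\sqrt M)\|h-Ph\|_2 .
\]
Since $\E\|\epsilon-P\epsilon\|_2^2\le M\eta^2$, Lemma~\ref{lem:cert} gives the claim.
\end{proof}

We also use the theorem of Kashin, Garnaev and Gluskin; see \cite[Chapters 9 and 10]{fr}. If $W$ is an $N\times\nu$ standard Gaussian matrix with $N<\nu$, then with probability at least $1-2e^{-cN}$,
\begin{equation}\label{eq:kashin}
\|x\|_2\le C\sqrt{\log(e\nu/N)/N}\;\|x\|_1\qquad\text{for all }x\in\ker W .
\end{equation}

\subsection{Proof of Theorem~\ref{th:gls}(b) and (c)}

Rescale $\lambda$ so that it multiplies $\TV(\theta)$, and let $h$ be the estimation error. The optimality conditions read $h=\epsilon-\lambda\Sigma g$ for GLS and $h=\epsilon-\lambda g$ for TVTR. Here $g=D\gamma$, where $|\gamma_e|\le1$ and $\gamma_e(D^T\that)_e=|(D^T\that)_e|$ for every edge $e$. In particular $\|g\|_\infty\le\Delta$.

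\emph{Part (b).} Take disjoint sets $\mathcal I_1,\mathcal I_2\subset\mathcal I$ of sizes $k=\lceil\nu^{1/3}\rceil$ and $\nu$, where $\nu$ is even and $\nu\ge cM$. Let $u=k^{-1/2}\mathbf 1_{\mathcal I_1}$. By \eqref{eq:kashin}, there is a subspace $F_2$ of dimension $\nu/2$, supported on $\mathcal I_2$, on which $\|x\|_2\le C\nu^{-1/2}\|x\|_1$. Let $P_2$ be the projection onto it.

Put $s=\nu^{-1/6}$. Let $\Sigma$ have eigenvalue $1$ on $u$, eigenvalue $s^2$ on $F_2$, and eigenvalue $\eta^2$ on the orthogonal complement of both. Set
\[
V=\sqrt\nu,\qquad \theta^*=\alpha u,\qquad \alpha=V/(\Delta\sqrt k)\ge c\nu^{1/3}.
\]
Then $\theta^*\in K$. Lemma~\ref{lem:sub}, with $F=\mathrm{span}(u)\oplus F_2$, gives $R\le C$.

For large $\nu$, the event $\{\|P_2\epsilon\|_2\ge s\sqrt\nu/2,\ u^T\epsilon\le0\}$ has probability at least $1/4$. We show that on this event $\|h\|_2\ge c\nu^{1/3}$ for every $\lambda$.

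If $\lambda\le1/(4\Delta s)$, then
\[
\|h\|_2\ge\|P_2\epsilon\|_2-\lambda s^2\Delta\sqrt\nu\ge s\sqrt\nu/4=\nu^{1/3}/4 .
\]
Now let $\lambda>1/(4\Delta s)$. We may assume $\|h\|_2\le\alpha/(6\Delta)$, since otherwise there is nothing to prove. For every edge,
\[
\gamma_e(D^T\theta^*)_e\ge|(D^T\theta^*)_e|-2|(D^Th)_e| .
\]
Sum this over the at most $\Delta k$ edges that meet $\mathcal I_1$, and use $\|D^Th\|_2\le\sqrt{2\Delta}\|h\|_2$. We obtain
\[
\alpha\,u^Tg\ge\alpha\sqrt k-2\sqrt2\,\Delta\sqrt k\,\|h\|_2\ge\alpha\sqrt k/2 .
\]
Hence $-u^Th=\lambda u^Tg-u^T\epsilon\ge\lambda\sqrt k/2\ge\nu^{1/3}/(8\Delta)$. This proves (b).

\emph{Part (c).} Take a vertex $o\in\mathcal I$ and a set $\mathcal I_1\subset\mathcal I\setminus\{o\}$ of size $\nu\ge cM$. Let $u=\nu^{-1/2}\mathbf 1_{\mathcal I_1}$. Let $\Sigma$ have eigenvalue $\nu^4$ on $u$ and $\eta^2$ on $u^\perp$. Set $V=\sqrt\nu$ and $\theta^*=(V/\Delta)\mathbf 1_{\{o\}}\in K$. On $\mathrm{span}(u)$ we have $\|x\|_2=\nu^{-1/2}\|x\|_1$. So Lemma~\ref{lem:sub}, applied with the zero vector, gives $R\le C$.

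The event $\{\epsilon_o\le0,\ |u^T\epsilon|\ge\nu^2/2\}$ has probability at least $1/4$. Suppose that on this event $\|h\|_2\le V/(2\Delta)$ for some $\lambda$. Then $\that_o$ exceeds the values at all neighbors of $o$, so $g_o\ge1$ and $\lambda\le|h_o|\le V/(2\Delta)$. It follows that
\[
|u^Th|\ge\nu^2/2-\lambda\Delta\sqrt\nu\ge(\nu^2-\nu)/2 ,
\]
a contradiction for large $\nu$. So on this event $\|h\|_2^2\ge\nu/(4\Delta^2)$ for every $\lambda$. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

Suppose that such an estimator exists. We refute Conjecture~\ref{conj} with $\delta=\tau$. Put
\[
\nu=k^2,\qquad N=\lfloor k^{2-\tau}/3\rfloor,\qquad \gamma=1-1/k,\qquad t=\log k .
\]
Take a graph in the family with $7\nu\le M\le C\nu$. Its degrees are at most $\Delta=6$, so we can identify $\bR^\nu$ with the vectors supported on an independent set of size $\nu$. Arrange $3N$ samples as the rows of three $N\times\nu$ matrices $A_1,A_2,A_3$. The first defines the random effects, the second generates the data, and the third checks the answer.

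\emph{The test.} Let $P$ be the projection of $\bR^M$ onto $F=\ker A_1\subset\bR^\nu$, and let $V=2\Delta\sqrt k$. For each $j\le\nu$, let $e_j$ be the $j$-th basis vector and $a=A_2e_j$. Compute
\[
g=\frac{\|a\|_2\,e_j}{1-\gamma/k}-\frac{A_2^Ta}{\|a\|_2},\qquad
\mu=\frac{\gamma\|a\|_2}{(1-\gamma/k)\sqrt k},\qquad \sigma=\frac t\mu .
\]
Skip this $j$ if $\sigma>1$. Otherwise draw independent standard Gaussian vectors $\zeta\in\bR^\nu$ and $\zeta'\in\bR^M$, and set
\[
y=\frac{g+\sqrt{t^2-1}\,\zeta}{\mu},\qquad Z=Py+\eta\zeta',\qquad \Sigma=\sigma^2P+\eta^2I .
\]
Form the rows $Y_i=Z+G_i-\bar G$, where $G_1,\dots,G_n$ are independent $\cN(0,n\Sigma)$ with average $\bar G$. If $Z\sim\cN(\theta,\Sigma)$, these rows are independent $\cN(\theta,n\Sigma)$. Run the estimator on $(Y,\Sigma,V)$, and let $\hat x_j$ be the restriction of its output to $\bR^\nu$. Declare that a spike is present if
\[
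\|A_3\hat x_j\|_2^2<\tfrac12N\|\hat x_j\|_2^2\qquad\text{for some }j .
\]
This test runs in polynomial time.

\emph{No spike.} The matrix $A_3$ is standard Gaussian and independent of the $\hat x_j$. So the test errs with probability at most $\nu P(\chi^2_N<N/2)\le\nu e^{-N/16}\to0$.

For the rest of the proof, fix the spike $v$ and an index $j$ in its support. Replacing $v$ by $-v$ does not change the law of the samples, so assume $v_j=k^{-1/2}$. Write $S=I-\gamma vv^T$.

\emph{The data nearly follow the model.} We have $Se_j=e_j-\gamma k^{-1/2}v$ and $S_{jj}=1-\gamma/k$. By Gaussian conditioning, given $a$,
\[
\frac{A_2^Ta}{\|a\|_2}\sim\cN\Big(\frac{\|a\|_2Se_j}{S_{jj}},\,S'\Big),\qquad S'=S-\frac{Se_je_j^TS}{S_{jj}} .
\]
Thus $g\sim\cN(\mu v,S')$ given $a$. The matrix $Q=I-S'$ has rank at most two and satisfies $0\preceq Q\preceq I$. So the conditional law of $y$ is $\cN(v,\sigma^2(I-Q/t^2))$, which is within total variation distance $C/t^2$ of $\cN(v,\sigma^2I)$. Given $(A_1,a)$, the law of $Z$ is therefore within $o(1)$ of $\cN(Pv,\Sigma)$. With probability tending to one, $\|a\|_2^2\ge N/2$, and then
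\begin{equation}\label{eq:sigma}
\sigma^2\le Ck\log^2k/N\to0 .
\end{equation}

\emph{The mean lies in $K$.} Write $A_1=W(I-(1-k^{-1/2})vv^T)$ with $W$ standard Gaussian. Since $N=o(\nu)$, with probability tending to one, \eqref{eq:kashin} holds and
\[
\|A_1v\|_2^2=\frac{\|Wv\|_2^2}k\le\frac{2N}k,\qquad A_1A_1^T\succeq W(I-vv^T)W^T\succeq\frac\nu2I .
\]
On this event,
\[
\|v-Pv\|_2^2=(A_1v)^T(A_1A_1^T)^{-1}A_1v\le\frac{4N}{k\nu}\to0 .
\]
Hence $\|v-Pv\|_1^2\le4N/k\le k$ for large $k$. So $\|Pv\|_1\le2\sqrt k$ and $Pv\in K$.

\emph{The minimax risk is small.} For $x\in F$, the vector $x-(1-k^{-1/2})(v^Tx)v$ lies in $\ker W$. Let $\kappa=C\sqrt{\log k/N}$, so that $\kappa\sqrt k\le1$ for large $k$. By \eqref{eq:kashin},
\[
\|x\|_2\le|v^Tx|+\kappa\big(\|x\|_1+\sqrt k\,|v^Tx|\big)\le2|v^Tx|+\kappa\|x\|_1 .
\]
Lemma~\ref{lem:sub} with $u=2v$, together with \eqref{eq:sigma}, gives
\[
R(\Sigma,V)\le Ck\log^2k/N\le Ck^{\tau-1}\log^2k .
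\]

\emph{The test detects the spike.} On these events, the assumed guarantee bounds the risk at $\theta^*=Pv$ by
\[
M^{1/2-\tau}R\le Ck^{-\tau}\log^2k\to0 .
\]
Markov's inequality and the total variation bound give $\|\hat x_j-v\|_2\to0$ in probability. So $\hat x_j^TS\hat x_j/\|\hat x_j\|_2^2\to0$ in probability. Given $\hat x_j$, the variable $\|A_3\hat x_j\|_2^2$ has mean $N\hat x_j^TS\hat x_j$. The test therefore declares a spike with probability tending to one, which contradicts Conjecture~\ref{conj}. \qed

\end{document}
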